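\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\tr}{\mathsf T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\sa}{\equiv_{\mathrm{sa}}}

\begin{document}
\title[Four Reward Features Suffice]{Four Reward Features Suffice\\
The Least Reward Dimension for Classifying Transition Kernels in Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Batra~\cite{batra} proved that two transition kernels have the same optimal
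actions for all state--action rewards if and only if they are related by an
explicit matrix transformation. We show that the same conclusion follows from
the linear combinations of four fixed rewards, however large the MDP is,
provided that each state offers a choice. The four rewards are explicit and
work for every pair of kernels. It is enough that the two kernels have one
optimal policy in common for each combination. If $u$ states have a single
action, then $\max\{4,u+1\}$ features suffice.

These numbers cannot be lowered in general. At least $u+1$ features are
necessary, and at least three once there are five states. When every state has
two actions and the number of states is large, the least number of features
is exactly three for discount factors below $1/2$ and exactly four for
discount factors above $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

An agent is seldom asked to optimize an arbitrary reward. More often its tasks
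are weighted sums of a few fixed features. Two transition models might agree
about how to act on all such tasks and still disagree on some other reward.
This paper determines how many features are needed to exclude that
possibility.

Consider a finite discounted Markov decision process with $n$ states and $N$
state--action pairs. The main theorem of Batra~\cite{batra} says that kernels
$P$ and $Q$ have the same optimal actions for all rewards $r\in\R^N$ if and
only if
\begin{equation}
Q_{s,a}=\Phi_L(P)_{s,a}:=
\Bigl(P_{s,a}+\tfrac1\gamma e_s^{\tr}(L-I)\Bigr)L^{-1}
\label{eq:Phi}
\end{equation}
for an invertible matrix $L$ with $L\one=\one$. That paper leaves open what
happens for restricted classes
$r_\theta(s,a)=\langle\phi(s,a),\theta\rangle$. Its proof uses only an
$n$-dimensional space of rewards, but this space is built from $P$. It is not
available to someone who is trying to learn $P$.

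We ask for one linear space $F\subseteq\R^N$, chosen before the kernels, such
that agreement on $F$ always forces \eqref{eq:Phi}. Let $d^*$ be the least
dimension of such a space, and let $u<n$ be the number of states with only one
action. Our main result, Theorem~\ref{thm:main}, gives
\[
d^*\le\max\{4,u+1\}.
\]
For $u=0$ the features are simple to describe. Give one action at each state
reward zero, number the other state--action pairs $l=1,2,\ldots$, and set
\[
\phi(l)=H^{2l}\,(1,l,l^2,l^3),\qquad H=\frac{30N^3}{(1-\gamma)^2}.
\]
The kernels need not be generic or positive. The observations are also weaker
than full sets of optimal actions: one optimal policy for each reward is
enough, with ties broken arbitrarily.

We then prove lower bounds. For all action sets and discount factors, and
$n\ge5$,
\[
\max\{3,u+1\}\le d^*\le\max\{4,u+1\}.
\]
Both ends occur. With two actions at every state and $n$ sufficiently large in
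terms of $\gamma$,
\[
d^*=3\quad\text{if }\gamma<\tfrac12,
\qquad\qquad
d^*=4\quad\text{if }\gamma>\tfrac12 .
\]
So the constant four in the main theorem is the best possible.

The closest earlier work is~\cite{batra}, which introduced the equivalence
relation and the transformation \eqref{eq:Phi}. Letcher et al.~\cite{letcher}
recover the kernel itself from numerical $Q$-values for $n$ generic rewards.
We observe no numerical values, and we use infinitely many rewards from a
space of small dimension. Richens et al.~\cite{richens} and
Cifuentes~\cite{cifuentes} extract a model from policies for multi-step goals,
while Harwood et al.~\cite{harwood} measure the information carried by a
single optimal policy. Value equivalence~\cite{grimm} compares models through
numerical Bellman updates. Linear families of tasks are the usual setting for
successor features~\cite{barreto}. Two of our tools are borrowed. Writing the
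Bellman equation as a complementarity problem relative to a fixed policy is
standard; see, for example,~\cite{js}. Isolating chosen indices by a polynomial
with double roots is the classical proof that cyclic polytopes are
neighbourly~\cite{gale}.

\section{Discounted Markov decision processes}

\subsection{The model}

We use the notation of~\cite{batra}. The state set $S$, the finite action sets
$A(s)$ and the discount factor $\gamma\in(0,1)$ are fixed. Put
\[
n=|S|,\qquad N=\sum_{s}|A(s)|,\qquad U=\{s:|A(s)|=1\},\qquad u=|U|.
\]
To avoid trivial cases, assume $n\ge2$ and $u<n$. A kernel $P$ assigns a
probability row $P_{s,a}$ to each state--action pair, and a reward is a vector
$r\in\R^N$. Policies are deterministic and stationary. A policy $\pi$ has
transition matrix $P^\pi$, value $V^\pi_{P,r}=(I-\gamma P^\pi)^{-1}r^\pi$, and
advantages
\[
A^\pi_{P,r}(s,a)=r(s,a)+\gamma P_{s,a}V^\pi_{P,r}-V^\pi_{P,r}(s).
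\]
The optimal value $V^*_{P,r}=\max_\pi V^\pi_{P,r}$ is the only solution of
\[
V(s)=\max_{a\in A(s)}\{r(s,a)+\gamma P_{s,a}V\}.
\]
The maximizers form the set $\Opt_{P,r}(s)$, and the optimal policies are those
that select from these sets~\cite{puterman}. As a function of $r$, the optimal
value is continuous, positively homogeneous and piecewise linear.

\subsection{Sufficient reward spaces}

\begin{definition}
Let $F$ be a set of rewards.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Write $P\equiv_FQ$ if $\Opt_{P,r}(s)=\Opt_{Q,r}(s)$ for all $r\in F$ and
$s\in S$. For $F=\R^N$, write $P\sa Q$.
\item $P$ and $Q$ \emph{share optimal policies on $F$} if, for each $r\in F$,
some policy is optimal under both.
\item A linear space $F$ is \emph{sufficient} if $P\equiv_FQ$ implies $P\sa Q$
for all kernels $P,Q$. The least dimension of a sufficient space is $d^*$.
\end{enumerate}
\end{definition}

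The following is the result that we strengthen.

\begin{theorem}[Batra~\cite{batra}]
\label{thm:batra}
For kernels $P$ and $Q$, these conditions are equivalent: $P\sa Q$;
$A^\pi_{P,r}=A^\pi_{Q,r}$ for all $\pi$ and $r$; and $Q=\Phi_L(P)$ for an
invertible $L$ with $L\one=\one$. Such an $L$ is unique.
\end{theorem}

\section{Four features}
\label{sec:four}

We attach a matrix to each kernel and compare the two matrices one entry at a
time. Each comparison takes place at a reward where one action is about to
become optimal. The features are chosen so that the equation describing this
tie contains only one entry that has not yet been compared.

Fix a policy $\pi_0$ and call its actions \emph{default}. Number the other
state--action pairs by $\cI=\{1,\ldots,N-n\}$. Pair $i$ has state $s_i$,
transition row $P_i$ and reward $r_i$. For $s\in U$, write $r(s)$ for the
reward of the only action at $s$. A reward is \emph{normalized} if
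$r(s,\pi_0(s))=0$ for all $s\notin U$. Define the row vectors
\[
M^P_i=(e_{s_i}^{\tr}-\gamma P_i)(I-\gamma P^{\pi_0})^{-1}\qquad(i\in\cI).
\]
They satisfy
\begin{equation}
M_i^P\one=1,\qquad M^P_i(s_i)>0.
\label{eq:M}
\end{equation}
For the inequality, let $w=(I-\gamma P^{\pi_0})^{-1}e_{s_i}$. Then
$w(s_i)\ge1$, and $w(s)\le\gamma\max w$ for $s\ne s_i$. So $w$ is largest at
$s_i$, and $M_i^P(s_i)=w(s_i)-\gamma P_iw>0$.

For $J\subseteq\cI$, \emph{problem $J$} is the MDP in which only the default
actions and the actions in $J$ are available. Let $V_P^J$ be its optimal
value, and put
\[
x_P^J=(I-\gamma P^{\pi_0})V_P^J,
\qquad
g^J_{P,i}=V_P^J(s_i)-\gamma P_iV_P^J-r_i=M_i^Px_P^J-r_i .
\]
These are continuous functions of $r$. We omit the kernel from the notation in
statements that hold for both kernels under discussion.

\begin{lemma}
\label{lem:sub}
Let $r$ be normalized.
\begin{enumerate}[label=\textup{(\alph*)}]
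\item The vector $x_P^J$ is the only $x$ such that $x(s)=r(s)$ on $U$ and
\[
\min\bigl(\{x(s)\}\cup\{M_l^Px-r_l:l\in J,\ s_l=s\}\bigr)=0
\qquad(s\notin U).
\]
In particular, it vanishes outside $U\cup\{s_l:l\in J\}$.
\item Let $i\notin J$. If $g^J_{P,i}>0$, then $i$ is not optimal in problem
$J\cup\{i\}$. If $g^J_{P,i}<0$, then $i$ is the only optimal action at $s_i$
in that problem, and $x_P^{J\cup\{i\}}(s_i)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the optimality equation of problem $J$ after the invertible
substitution $x=(I-\gamma P^{\pi_0})V$.

If $g^J_{P,i}>0$, then $V_P^J$ also solves the optimality equation of problem
$J\cup\{i\}$, and $i$ does not attain the maximum. If some action other than
$i$ is optimal at $s_i$ in problem $J\cup\{i\}$, then an optimal policy avoids
$i$. This gives $V_P^{J\cup\{i\}}=V_P^J$ and hence $g^J_{P,i}\ge0$. Finally,
$x_P^{J\cup\{i\}}(s_i)$ is the amount by which the default action at $s_i$
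falls short of the maximum.
\end{proof}

Now fix two kernels $P$ and $Q$. For $s\notin U$, take the least $i$ with
$s_i=s$ and set $D_s=M_i^Q(s)/M_i^P(s)$, which is positive by \eqref{eq:M}.
Set $D_s=1$ on $U$, and let $D$ be the diagonal matrix with these entries. Call
$(i,j)\in\cI^2$ \emph{matched} if
\[
M_i^Q(s_j)=D_{s_j}M_i^P(s_j).
\]
The corresponding condition for states with one action is
\begin{equation}
M_i^Q(s)=M_i^P(s)\qquad(i\in\cI,\ s\in U).
\label{eq:U}
\end{equation}
The scale factors $D_s$ cause no loss, because the row sums determine them.

\begin{lemma}
\label{lem:scale}
If \eqref{eq:U} holds and every pair is matched, then $Q=\Phi_L(P)$ for an
invertible $L$ with $L\one=\one$.
\end{lemma}

\begin{proof}
The hypotheses say that $M_i^Q=M_i^PD$ for all $i$. Put $z=D\one-\one$ and
$v=(I-\gamma P^{\pi_0})^{-1}z$. By \eqref{eq:M},
\[
(e_{s_i}^{\tr}-\gamma P_i)v=M_i^Pz=0\qquad(i\in\cI),
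\]
and $z$ vanishes on $U$. Hence $(I-\gamma P^\pi)v=0$ for a policy $\pi$ that
avoids the default action at every state outside $U$. It follows that $v=0$,
so $D=I$ and $M_i^Q=M_i^P$.

Let $L=(I-\gamma Q^{\pi_0})^{-1}(I-\gamma P^{\pi_0})$. Then $L\one=\one$ and
\[
(e_s^{\tr}-\gamma Q_{s,a})L=e_s^{\tr}-\gamma P_{s,a}.
\]
This holds for default actions by the definition of $L$, and for the others
because $M_i^Q=M_i^P$. Solving for $Q_{s,a}$ gives \eqref{eq:Phi}.
\end{proof}

The next lemma adds one pair to the list of matched pairs.

\begin{lemma}
\label{lem:step}
Assume \eqref{eq:U}, and let $j\in J$ and $i\in\cI\setminus J$. Suppose that
all pairs in $J\times J$, and all pairs $(i,l)$ with $l\in J\setminus\{j\}$,
are matched. Suppose also that $P$ and $Q$ share optimal policies on a segment
of normalized rewards along which, under both kernels,
\begin{enumerate}[label=\textup{(\alph*)}]
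\item no action in $\cI\setminus(J\cup\{i\})$ is optimal;
\item $g_j^{J\setminus\{j\}}<0$;
\item $g_i^J$ is positive at the first endpoint and negative at the last.
\end{enumerate}
Then $(i,j)$ is matched.
\end{lemma}

\begin{proof}
By (a), the full MDP has the same optimal actions as problem $J\cup\{i\}$.
Since the kernels share an optimal policy, Lemma~\ref{lem:sub}(b) gives
$g^J_{P,i}\,g^J_{Q,i}\ge0$ along the segment. By (c), the sum
$g^J_{P,i}+g^J_{Q,i}$ vanishes at some reward on the segment. Both terms vanish
there. Fix this reward.

The vector $x_Q^J$ is supported on $U\cup\{s_l:l\in J\}$. Therefore
\eqref{eq:U} and the matched pairs in $J\times J$ give
$M_l^PDx_Q^J=M_l^Qx_Q^J$ for $l\in J$. As $D$ has positive diagonal, $Dx_Q^J$
satisfies the conditions of Lemma~\ref{lem:sub}(a) for $P$. Thus
$x_P^J=Dx_Q^J$, and
\[
0=g^J_{Q,i}-g^J_{P,i}=(M_i^Q-M_i^PD)x_Q^J
=\bigl(M_i^Q(s_j)-D_{s_j}M_i^P(s_j)\bigr)\,x_Q^J(s_j).
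\]
The last equality uses \eqref{eq:U} and the matched pairs $(i,l)$. By (b) and
Lemma~\ref{lem:sub}(b), $x_Q^J(s_j)>0$.
\end{proof}

We can now define the features. Put
\[
\Gamma=\frac1{1-\gamma},\qquad
\varepsilon=\frac1{10\Gamma^2},\qquad
H=\frac{3N^3}{\varepsilon},\qquad
d=\max\{4,u+1\}.
\]
Number the actions at the states of $U$ by $0,-1,\ldots,1-u$. Let $F_0$ be the
space of normalized rewards of the form
\begin{equation}
r_l=H^{2l}p(l)\qquad(1-u\le l\le N-n),
\label{eq:features}
\end{equation}
where $p$ is a real polynomial of degree less than $d$. Then $\dim F_0\le d$.

\begin{lemma}
\label{lem:poly}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $j<k$ in $\cI$ and $\alpha,\beta\in[-1,1]$, there is $r\in F_0$,
depending affinely on $(\alpha,\beta)$, with
\[
r_j=\alpha,\qquad r_k=\beta,\qquad |r_l|<\varepsilon\ \ (l<j),\qquad
r_l<-2\Gamma\ \ (l>j,\ l\ne k).
\]
\item For $i\in\cI$ and $\alpha\in[-1,1]$, there is $r\in F_0$ with
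\[
r_i=\alpha,\qquad |r_l|<\varepsilon\ \ (l\le0),\qquad
r_l<-2\Gamma\ \ (l\in\cI\setminus\{i\}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Any two indices differ by less than $N$. For (a), define $p$ by
\[
H^{2j}p(t)=-H(t-j)(t-k)^2+\alpha\frac{k-t}{k-j}
+\beta H^{2(j-k)}\frac{t-j}{k-j}.
\]
Then $r_j=\alpha$ and $r_k=\beta$. At every index the last two terms
contribute at most $2N$ in absolute value. For $l<j$ we get
$|r_l|\le H^{-2}(HN^3+2N)<\varepsilon$. For $l>j$ with $l\ne k$ we get
$r_l\le H^2(2N-H)<-2\Gamma$.

For (b), take $p(t)=-H^{-1}(t-i)^2+\alpha H^{-2i}$. Then
$|r_l|\le N^2H^{-1}+H^{-2}<\varepsilon$ for $l\le0$, and $r_l\le1-H<-2\Gamma$
for $l\in\cI\setminus\{i\}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $F_0$ be the space \eqref{eq:features}, of dimension at most
$\max\{4,u+1\}$. For all kernels $P$ and $Q$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
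\item $P$ and $Q$ share optimal policies on $F_0$.
\item $P\sa Q$.
\item $A^\pi_{P,r}=A^\pi_{Q,r}$ for every policy $\pi$ and every $r\in\R^N$.
\item $Q=\Phi_L(P)$ for an invertible matrix $L$ with $L\one=\one$.
\end{enumerate}
In particular, $d^*\le\max\{4,u+1\}$.
\end{theorem}

\begin{proof}
Conditions (ii)--(iv) are equivalent by Theorem~\ref{thm:batra}, and (ii)
implies (i). Assume (i). We verify the hypotheses of Lemma~\ref{lem:scale}.

We first record a bound. Suppose $r$ is normalized, $\rho>0$, $|r(s)|\le\rho$
on $U$, and $r_l\le\rho$ for $l\in J$. Then $V^J\le\Gamma\rho$, and the default
policy shows that $V^J\ge-\Gamma\rho$. Hence
\begin{equation}
|g_i^J+r_i|\le2\Gamma\rho\qquad(i\in\cI).
\label{eq:bound}
\end{equation}
Take $J=\cI$ and $\rho=1$. For such rewards, an action $l$ with $r_l<-2\Gamma$
is not optimal under either kernel.

\emph{States with one action.} Fix $i\in\cI$ and consider the open convex
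subset
\[
O=\{r\in F_0:\ |r_i|<1,\ \ |r_l|<\varepsilon\ (l\le0),\ \
r_l<-2\Gamma\ (l\in\cI\setminus\{i\})\}
\]
of $F_0$. On $O$ the optimal actions are those of problem $\{i\}$. By
Lemma~\ref{lem:sub}, the linear functionals
\[
g_{P,i}^{\emptyset}=\sum_{s\in U}M_i^P(s)r(s)-r_i,
\qquad
g_{Q,i}^{\emptyset}=\sum_{s\in U}M_i^Q(s)r(s)-r_i
\]
have a nonnegative product on $O$. The first takes both signs on $O$, by
Lemma~\ref{lem:poly}(b) with $\alpha=\pm\frac12$ and \eqref{eq:bound} with
$\rho=\varepsilon$. Its zero hyperplane therefore meets $O$. Each point of the
intersection is a limit of points on either side of the hyperplane, so the
second functional vanishes there too. Hence the second is a multiple of the
first on $F_0$. Since $d\ge u+1$, polynomial interpolation shows that $r_i$ and
the $r(s)$, $s\in U$, are linearly independent on $F_0$. Comparing
coefficients, the multiple is $1$ and \eqref{eq:U} holds.

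\emph{A segment for each pair.} For distinct $i,j\in\cI$, put
\[
J=\{l\in\cI:l<\min\{i,j\}\}\cup\{j\}.
\]
Lemma~\ref{lem:poly}(a) gives a segment in $F_0$ on which $r_j=1/(4\Gamma)$
and $r_i$ runs from $-1$ to $1$. On it, $|r_l|<\varepsilon$ for
$l<\min\{i,j\}$, and $r_l<-2\Gamma$ for $l\in\cI\setminus(J\cup\{i\})$. This
gives condition (a) of Lemma~\ref{lem:step}. Conditions (b) and (c) follow from
\eqref{eq:bound}, with $\rho=\varepsilon$ and $\rho=1/(4\Gamma)$ respectively:
\[
g_j^{J\setminus\{j\}}\le\frac1{5\Gamma}-\frac1{4\Gamma}<0,
\qquad
|g_i^J+r_i|\le\frac12 .
\]

\emph{The order of comparison.} Suppose that all pairs in
$\{1,\ldots,k-1\}^2$ are matched. Apply Lemma~\ref{lem:step} to
$(k,1),\ldots,(k,k-1)$ in this order. The pair $(k,j)$ uses
$J=\{1,\ldots,j\}$, so the pairs it requires are already matched. Next, $(k,k)$
is matched. This follows from the definition of $D$ if $k$ is the least index
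at its state, and otherwise from a pair $(k,j)$ with $j<k$ and $s_j=s_k$.
Finally, apply the lemma to $(1,k),\ldots,(k-1,k)$ in this order. The pair
$(i,k)$ uses $J=\{1,\ldots,i-1\}\cup\{k\}$, and again the required pairs are
already matched.

By induction on $k$, every pair is matched. Lemma~\ref{lem:scale} gives (iv).
\end{proof}

\section{General lower bounds}
\label{sec:lower}

To show that a space is not sufficient, we must construct two inequivalent
kernels that agree on it. The constructions are built around absorbing states,
where every action returns to the same state. Write
\[
h_s(r)=\max_{a\in A(s)}r(s,a).
\]
An absorbing state $s$ has optimal value $h_s/(1-\gamma)$.

\begin{lemma}
\label{lem:mix}
Let $X$ be a set of absorbing states and let $t\notin X$. For each $a\in A(t)$,
choose weights $\lambda_a\ge1-\gamma$ and $\mu_{a,x}\ge0$, $x\in X$, with total
$1$. There are transition rows at $t$, supported on $X\cup\{t\}$, such that for
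every reward
\[
(1-\gamma)V^*(t)=\max_aK_a,
\qquad
K_a:=\lambda_ar(t,a)+\sum_{x\in X}\mu_{a,x}h_x,
\]
and the optimal actions at $t$ are the maximizers.
\end{lemma}

\begin{proof}
Let action $a$ move to $x$ with probability
$(1-\gamma)\mu_{a,x}/(\gamma\lambda_a)$ and otherwise stay at $t$. These
probabilities sum to at most $1$ because $\lambda_a\ge1-\gamma$. Substitution
gives
\[
r(t,a)+\gamma P_{t,a}V^*-V^*(t)=\frac{K_a-(1-\gamma)V^*(t)}{\lambda_a},
\]
and the optimality equation yields both claims.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $F$ be sufficient and let $p\notin U$. Then the functionals
$r\mapsto r(p,a)$, $a\in A(p)$, are not all equal on $F$. Moreover,
$\dim F\ge u+1$.
\end{lemma}

\begin{proof}
Make every state other than $p$ absorbing, and apply Lemma~\ref{lem:mix} at
$p$. Fix $b\in A(p)$ and take $\lambda_b=1$, so that $K_b=r(p,b)$. Different
weights for the other actions give inequivalent kernels. Indeed, if the weights
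of $a$ differ, choose a reward at which the two versions of $K_a$ differ. Then
place $r(p,b)$ strictly between them and make the remaining rewards at $p$ very
negative.

Suppose the functionals are all equal on $F$. Give each $a\ne b$ the same
weight $\mu$ on one state $x\ne p$. Then $K_a-K_b=\mu(h_x-r(p,b))$ on $F$. The
optimal actions on $F$ do not depend on $\mu\in(0,\gamma]$, contrary to
sufficiency. In particular, $\dim F\ge1$.

Suppose $1\le\dim F\le u$, and take $X=U$. The weights $(\mu_{a,x})_{a\ne b}$
can range over an open set of dimension $(|A(p)|-1)u$. They determine
\[
(K_a-K_b)_{a\ne b}\in(F^*)^{|A(p)|-1}
\]
by an affine map into a space of no larger dimension. Either this map is not
injective, or its image is open. In both cases, two different choices of
weights have images that are positive multiples of each other. They give the
same optimal actions on $F$, again a contradiction.
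\end{proof}

Functions $V_s$ are \emph{affinely independent} if $\sum c_sV_s=0$ and
$\sum c_s=0$ together force $c=0$. The next lemma says that value functions
must have this property even on the rewards where one fixed state has a tie.

\begin{lemma}
\label{lem:probe}
Let $F$ be sufficient, let $\emptyset\ne B\subsetneq A(p)$, and put
\[
f(r)=\max_{a\in B}r(p,a)-\max_{a\in A(p)\setminus B}r(p,a),
\qquad Z=\{r\in F:f(r)=0\}.
\]
For every kernel on $S\setminus\{p\}$, the optimal values $V^*(s)$, $s\ne p$,
are affinely independent functions on $Z$.
\end{lemma}

\begin{proof}
Suppose $c\ne0$ is a row with zero sum and $cV^*=0$ on $Z$. Cover $F$ by
finitely many polyhedral cones on each of which $f$ and $cV^*$ are linear and
$f$ does not change sign. Comparing the two functions on the finitely many
generators of these cones gives a constant $C$ with $|cV^*|\le C|f|$ on $F$.

Extend the given kernel to a kernel $P$ on $S$ by making every row at $p$
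uniform on $S\setminus\{p\}$. Obtain $Q$ by adding $\eta c$ to the rows of the
actions in $B$, where $\eta>0$ is small. No state leads to $p$, so the values
and optimal actions away from $p$ are unchanged. At $p$, comparisons within $B$
and within its complement are unchanged. The comparison between the two groups
changes from $f$ to $f+\gamma\eta\,cV^*$. On $F$ these have the same sign, and
the same zeros, once $\eta C<1$. Thus $P\equiv_FQ$.

The rows of $P$ at $p$ are all equal, and so are those of every $\Phi_L(P)$.
The rows of $Q$ at $p$ are not. By Theorem~\ref{thm:batra}, $P\not\sa Q$, which
contradicts sufficiency.
\end{proof}

\begin{theorem}
\label{thm:lower}
We have $d^*\ge u+1$. If $n\ge5$, then also $d^*\ge3$. In particular,
$d^*=u+1$ whenever $u\ge3$.
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lem:count}. Suppose $F$ is sufficient and
$\dim F\le2$, and take $p\notin U$. Choose $r_0\in F$ at which distinct
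functionals $r(p,a)$ on $F$ take distinct values. Let $B$ be the set of
maximizers of $r_0(p,\cdot)$. The actions in $B$ define the same functional,
and $B\ne A(p)$ by Lemma~\ref{lem:count}.

The function $f$ of Lemma~\ref{lem:probe} is now a minimum of linear
functionals that are positive at $r_0$. Its zero set $Z$ is the boundary of a
convex cone with nonempty interior, so it lies in a union of two rays. The
positively homogeneous functions on $Z$ form a space of dimension at most two,
in which at most three functions are affinely independent. Hence $n-1\le3$.
The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Three features}
\label{sec:three}

It remains to decide between three and four. The answer depends on the discount
factor. Throughout this section,
\[
\kappa=\frac{\gamma}{1-\gamma}.
\]

\subsection{Discount factors below one half}

\begin{theorem}
\label{thm:small}
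Suppose $\gamma<\frac12$ and every state has exactly two actions. Then
$d^*\le3$.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:four}, but now put
$\varepsilon=(1-\kappa)/3>0$ and $H=3/\varepsilon$. Each state has exactly one
index in $\cI$. Let $F$ consist of the normalized rewards
\[
r_l=\theta_0+\theta_1H^{-l}+\theta_2H^l,
\]
and suppose that $P$ and $Q$ share optimal policies on $F$.

For $j<k$ and $\alpha,\beta\in[\varepsilon,3]$, consider
$r_l=1-\alpha H^{j-l}-\beta H^{l-k}$. All rewards are at most $1$, so
$0\le V^J\le1/(1-\gamma)$ for every $J$. If $l\notin J$, only the default
action is available at $s_l$ in problem $J$. Therefore
\begin{equation}
|g^J_{P,l}+r_l|=\gamma\,\bigl|(P_{s_l,\pi_0(s_l)}-P_l)V_P^J\bigr|\le\kappa
\qquad(l\notin J),
\label{eq:kappa}
\end{equation}
and likewise for $Q$. For $l<j$ or $l>k$ we have $r_l\le-2$. Such an action is
not optimal, by \eqref{eq:kappa} and Lemma~\ref{lem:sub}(b) with
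$J=\cI\setminus\{l\}$. Also $r_j\le-2$ when $\alpha=3$, while
$r_j\ge1-2\varepsilon>\kappa$ when $\alpha=\varepsilon$. The same holds for
$r_k$ and $\beta$.

Diagonal pairs are matched by definition. We proceed by induction on $k-j$. To
match $(k,j)$, apply Lemma~\ref{lem:step} with $J=\{j,\ldots,k-1\}$,
$\alpha=\varepsilon$, and $\beta$ running from $3$ to $\varepsilon$. Its
conditions (a)--(c) follow from the preceding paragraph. To match $(j,k)$, take
$J=\{j+1,\ldots,k\}$ and exchange the roles of $\alpha$ and $\beta$.
Lemma~\ref{lem:scale} and Theorem~\ref{thm:batra} give $P\sa Q$.
\end{proof}

\subsection{Discount factors above one half}

Now let $\gamma>\frac12$, and suppose that $F$ is a sufficient space of
dimension three. A state with two actions has a tie on a plane in $F$. We will
choose the dynamics so that, on this plane, many other states change their
optimal action along the same few rays. Their values are then affinely
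dependent, contrary to Lemma~\ref{lem:probe}.

Let $S_2$ be the set of states with exactly two actions. For $s\in S_2$, write
the two rewards at $s$ as $m_s\pm\delta_s$, where $m_s,\delta_s\in F^*$. Then
\[
h_s=m_s+|\delta_s|.
\]
The sign of $\delta_s$ is only a labelling, which we may reverse. By
Lemma~\ref{lem:count}, $\Pi_s=\ker\delta_s$ is a plane.

\begin{definition}
A \emph{test} consists of a state $p\in S_2$, a set
$X\subseteq S_2\setminus\{p\}$, and a division of $\Pi_p$ into sectors by two
or three lines through the origin, such that each $h_x$, $x\in X$, is linear on
each sector. A state $t\in S_2\setminus(X\cup\{p\})$ is \emph{flat} for the
test if there are numbers $c_x$, with sum $\sigma$, such that
\begin{equation}
(1-\gamma)\Bigl(1+\sum_{x\in X}|c_x|\Bigr)\le1-|\sigma|
\label{eq:admissible}
\end{equation}
and the function
\[
f=\delta_t+\sum_{x\in X}c_x(h_x-m_t)
\]
is, on each sector, either nonnegative or nonpositive.
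\end{definition}

Flatness does not depend on the sign of $\delta_t$, since the $c_x$ may be
negated with it. Condition \eqref{eq:admissible} holds if
$\sum|c_x|\le\frac13$. It also holds if $\sigma=0$ and $\sum|c_x|\le\kappa$.

\begin{lemma}
\label{lem:seven}
At most seven states are flat for any one test.
\end{lemma}

\begin{proof}
We define a kernel on $S\setminus\{p\}$. Make every state that is not flat
absorbing. At a flat state $t$, put $W=1+\sum|c_x|$. Apply Lemma~\ref{lem:mix},
giving the action with reward $m_t\pm\delta_t$ the weights
\[
\lambda_\pm=\frac{1\mp\sigma}{W},\qquad
\mu_{\pm,x}=\frac{2\max\{\pm c_x,0\}}{W}.
\]
They have total $1$, and $\lambda_\pm\ge1-\gamma$ by \eqref{eq:admissible}. On
each sector, $K_+$ and $K_-$ are linear and $K_+-K_-=2f/W$ does not change
sign. So $V^*(t)$ is linear on each sector.

A function with this property is determined by its values on at most six
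boundary rays. At most seven such functions can be affinely independent, and
Lemma~\ref{lem:probe} applies with $Z=\Pi_p$.
\end{proof}

Tests with $|X|=1$ already restrict the midpoints $m_s$.

\begin{lemma}
\label{lem:clean}
Let $k\ge3$ and $|S_2|>7k^3+2$. There is a set $T\subseteq S_2$ of size $k$
with the following property. For distinct $p,x,t\in T$, the functionals
$\delta_p,\delta_x,\delta_t$ are linearly independent, and
\begin{equation}
|(m_x-m_t)(\rho)|\le3|\delta_t(\rho)|,
\qquad
|(m_x-m_p)(\rho)|\le6|\delta_t(\rho)|
\qquad(\rho\in\Pi_p\cap\Pi_x).
\label{eq:mid}
\end{equation}
\end{lemma}

\begin{proof}
For each ordered pair of distinct states $p,x\in S_2$, fix a nonzero
$\rho_{px}\in\Pi_p\cap\Pi_x$. Call a triple $(p,x,t)$ of distinct states
\emph{bad} if
\[
3|\delta_t(\rho_{px})|\le|(m_x-m_t)(\rho_{px})|.
\]
For a bad triple, there is $c$ with $|c|\le\frac13$ such that
$f=\delta_t+c(h_x-m_t)$ vanishes on the line $\R\rho_{px}$. On each of the two
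half-planes of $\Pi_p$ bounded by this line, $f$ is linear and hence does not
change sign. So $t$ is flat for the test given by $p$, $X=\{x\}$, this line and
one other fixed line. By Lemma~\ref{lem:seven}, each pair $(p,x)$ extends to at
most seven bad triples.

A uniformly random $k$-subset of $S_2$ therefore contains on average at most
$7k^3/(|S_2|-2)<1$ bad triples. Choose $T$ containing none. For distinct
$p,x,t\in T$ we have $\delta_t(\rho_{px})\ne0$, so $\delta_t$ is not in the
span of $\delta_p$ and $\delta_x$. This holds for every ordering, so the three
functionals are independent and $\Pi_p\cap\Pi_x=\R\rho_{px}$. The first
inequality in \eqref{eq:mid} follows. Applying it also with $p$ and $x$
exchanged gives the second.
\end{proof}

For distinct $p,x,y\in T$, let $\cT(p;x,y)$ be the test with $X=\{x,y\}$ in
which $\Pi_p$ is cut by the lines $\delta_x=0$, $\delta_y=0$ and
$\delta_x+\delta_y=0$. Let $\rho_x,\rho_y$ be the basis of $\Pi_p$ dual to
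$\delta_x,\delta_y$, and put
\[
a_x=(m_x-m_y)(\rho_x),\qquad a_y=(m_y-m_x)(\rho_y).
\]
By \eqref{eq:mid}, $|a_x|,|a_y|\le3$. Reversing $\delta_x$ reverses $\rho_x$
and $a_x$.

\begin{lemma}
\label{lem:flat}
Let $t\in T\setminus\{p,x,y\}$, and put $\alpha_x=\delta_t(\rho_x)$ and
$\alpha_y=\delta_t(\rho_y)$. Then $t$ is flat for $\cT(p;x,y)$ in each of the
following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For both $z=x$ and $z=y$,
\[
a_z\ge-\tfrac13,\qquad
-\tfrac1{36}\le\alpha_z\le\max\bigl\{0,\tfrac1{24}(1-a_z)\bigr\}.
\]
\item We have $a_x,a_y>0$ and
\[
0\le\alpha_y\le\alpha_x\le2,\qquad 1-a_y\le\tfrac12\alpha_y,\qquad
2\alpha_x\le\kappa(a_x+a_y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $f$ is linear on the four quadrants spanned by $\pm\rho_x$ and
$\pm\rho_y$.

For (a), take
\[
c_z=\frac{4|\alpha_z|}{3(1+a_z)}\quad\text{if }\alpha_z\le0,
\qquad\qquad c_z=\frac1{18}\quad\text{if }\alpha_z>0.
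\]
Then $0\le c_z\le\frac1{18}$, so $0\le\sigma\le\frac19$ and
\eqref{eq:admissible} holds. We have
\[
f(\pm\rho_x)=c_x\pm\bigl(\alpha_x+\sigma(m_y-m_t)(\rho_x)+c_xa_x\bigr).
\]
By \eqref{eq:mid}, the bracket equals $\omega\alpha_x+c_xa_x$ for some
$\omega\in[\frac23,\frac43]$. If $\alpha_x\le0$, it equals
$c_x(a_x-\frac34\omega(1+a_x))$, which lies between $-c_x$ and
$c_x(a_x-1)/2\le c_x$. If $\alpha_x>0$, it lies between $-c_x/3$ and
$(1-a_x)/18+a_x/18=c_x$. Thus $f(\pm\rho_x)\ge0$. By symmetry
$f(\pm\rho_y)\ge0$, so $f\ge0$ on $\Pi_p$.

For (b), put
\[
c=\frac{\alpha_x-\alpha_y}{a_x+a_y},\qquad
e=\alpha_x-ca_x=\alpha_y+ca_y,\qquad f=\delta_t+c(h_y-h_x).
\]
Here $\sigma=0$ and $0\le2c\le\kappa$, so \eqref{eq:admissible} holds. Direct
evaluation gives $f(\pm\rho_x)=-c\pm e$ and $f(\pm\rho_y)=c\pm e$. Moreover,
\[
(a_x+a_y)(e-c)=\alpha_y(1+a_x)-\alpha_x(1-a_y)\ge0.
\]
So $f$ is nonnegative at $\rho_x$ and $\rho_y$, nonpositive at $-\rho_x$ and
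$-\rho_y$, and zero at $\pm(\rho_x-\rho_y)$. It does not change sign on any of
the six sectors.
\end{proof}

\begin{theorem}
\label{thm:large}
For each $\gamma\in(\frac12,1)$ there is $n_0(\gamma)$ such that $d^*\ge4$
whenever at least $n_0(\gamma)$ states have exactly two actions.
\end{theorem}

\begin{proof}
A space containing a sufficient space is sufficient, so it is enough to exclude
dimension exactly three. Let $F$ be as above. Take $T$ from
Lemma~\ref{lem:clean}, with $k$ large in terms of $\gamma$. Since $\kappa>1$,
we can fix $\eta\in(0,\frac1{72}]$ with $1+\eta\le\kappa(1-2\eta)$.

\emph{Few of the $\delta_t$ are small.} As in the usual construction of an
Auerbach basis, choose $x_1,x_2,x_3\in T$ to maximize
$|\det(\delta_{x_1},\delta_{x_2},\delta_{x_3})|$. Let $\rho_1,\rho_2,\rho_3$ be
the dual basis of $F$. By Cramer's rule, $|\delta_t(\rho_i)|\le1$ for all
$t\in T$. Call $t$ \emph{small} if $|\delta_t(\rho_i)|\le\frac1{36}$ for
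$i=1,2,3$.

Suppose a small state exists. Read subscripts modulo $3$, and choose the signs
of the $\delta_{x_i}$ so that $(m_{x_i}-m_{x_{i+1}})(\rho_i)\ge0$. Applying
\eqref{eq:mid} with the small state gives
$|(m_{x_{i+1}}-m_{x_{i+2}})(\rho_i)|\le\frac16$. Hence
$(m_{x_i}-m_{x_j})(\rho_i)\ge-\frac16$ for all $j\ne i$. For any small $t$, we
can choose the sign of $\delta_t$ so that two of its three coordinates are
nonpositive. By Lemma~\ref{lem:flat}(a), $t$ is then flat for one of the three
tests $\cT(x_i;x_{i+1},x_{i+2})$. So at most $21$ states are small.

\emph{Choosing a cluster.} After renumbering the $x_i$ and changing signs, at
least $(k-24)/3$ states $t\in T\setminus\{x_1,x_2,x_3\}$ satisfy
\[
\delta_t=\lambda_t(\delta_{x_3}+v_t\delta_{x_1}+z_t\delta_{x_2}),
\qquad \tfrac1{36}<\lambda_t\le1,\qquad |v_t|\le36.
\]
By \eqref{eq:mid}, $m_t(\rho_3)$ is within $3$ of $m_{x_1}(\rho_3)$. Put
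$\ell=\lceil\log_2(1/\eta)\rceil+21$. If $k$ is large enough in terms of
$\eta$, the pigeonhole principle gives a set $C$ of at least $2\cdot4^{2\ell}$
of these states such that
\begin{equation}
\frac{\lambda_t}{\lambda_{t'}}\le1+\eta,\qquad |v_t-v_{t'}|\le\eta,\qquad
|(m_t-m_{t'})(\rho_3)|\le\frac{\eta}{36}\qquad(t,t'\in C).
\label{eq:cluster}
\end{equation}
The numbers $z_t$ are distinct, since $\delta_{x_1},\delta_t,\delta_{t'}$ are
independent. Use them to regard $C$ as a subset of the real line.

Repeatedly divide the range into four equal parts and keep the fullest. This
gives sets $C=C_0\supseteq\cdots\supseteq C_{2\ell}$, each with at least two
points, whose diameters fall by a factor of at least four at each step. Choose
$q\in C_{2\ell}$. The distance from $q$ to the farthest point of $C_i$ lies
between half the diameter of $C_i$ and the whole diameter. These distances
therefore fall by a factor of at least two at each step. Keep $\ell$ of the
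farthest points that lie on the same side of $q$. Let $w$ be the first of them,
and let $T'$ consist of the last $21$. The ratios
\[
\tau_t=\frac{z_t-z_q}{z_w-z_q}\qquad(t\in T')
\]
lie in $(0,\eta]$, and any two of them differ by a factor of at least two.

\emph{Coordinates in the cluster.} Put $y=x_1$. For $t\in T'$ we have
$\delta_t=\alpha_t\delta_q+\beta_t\delta_w+\xi_t\delta_y$, where
\[
\alpha_t=(1-\tau_t)\frac{\lambda_t}{\lambda_q},\qquad
\beta_t=\tau_t\frac{\lambda_t}{\lambda_w},\qquad
\xi_t=\lambda_t\bigl(v_t-(1-\tau_t)v_q-\tau_tv_w\bigr).
\]
By \eqref{eq:cluster},
\[
0<\beta_t\le2\eta\le\tfrac1{36},\qquad \beta_t\le\alpha_t\le1+\eta,\qquad
|\xi_t|\le\eta.
\]
Let $\rho_q,\rho_w,\rho_y$ be the basis dual to $\delta_q,\delta_w,\delta_y$,
and put
\[
a=(m_q-m_w)(\rho_q),\qquad b=(m_w-m_q)(\rho_w).
\]
Since $\rho_3=\lambda_q\rho_q+\lambda_w\rho_w$, we have
$\lambda_qa-\lambda_wb=(m_q-m_w)(\rho_3)$. Hence
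\begin{equation}
\bigl|a-(\lambda_w/\lambda_q)\,b\bigr|\le\eta.
\label{eq:ab}
\end{equation}
Reversing $\delta_q$, $\delta_w$ and all $\delta_t$, $t\in T'$, together
preserves $\alpha_t$, $\beta_t$ and $|\xi_t|$. It negates both $a$ and $b$, so
it preserves \eqref{eq:ab}. We may thus assume $b\ge0$. We also choose the sign
of $\delta_y$ so that $(m_y-m_w)(\rho_y)\ge0$.

\emph{Counting the states of $T'$.} Suppose first that $1-b\le\beta_t/2$. Then
$b\ge1-\eta$, and \eqref{eq:ab} gives $a\ge1-3\eta$. Consequently
\[
2\alpha_t\le2(1+\eta)\le\kappa(2-4\eta)\le\kappa(a+b).
\]
By Lemma~\ref{lem:flat}(b), $t$ is flat for $\cT(y;q,w)$. There are at most
seven such states.

Suppose next that $1-b\ge30\beta_t$. In the test $\cT(q;y,w)$ we have
$a_y\ge0$, and \eqref{eq:mid} gives
\[
|a_w-b|=|(m_q-m_y)(\rho_w)|\le6\beta_t.
\]
Thus $a_w\ge-\frac16$ and $1-a_w\ge24\beta_t$. Choose the sign of $\delta_t$ so
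that $\delta_t(\rho_y)=-|\xi_t|$. Then $\delta_t(\rho_w)=\pm\beta_t$, and
Lemma~\ref{lem:flat}(a) applies for either sign. There are at most seven such
states as well.

Every remaining state satisfies $(1-b)/30<\beta_t<2(1-b)$. The ratios $\tau_t$
of these states differ by factors below $60(1+\eta)^2<2^6$, so there are at
most six of them. We conclude that $21=|T'|\le7+7+6$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:exact}
If $\gamma>\frac12$ and at least $n_0(\gamma)$ states have exactly two actions,
then $d^*=\max\{4,u+1\}$. If $\gamma<\frac12$, $n\ge5$, and every state has
exactly two actions, then $d^*=3$.
\end{corollary}

\begin{proof}
Combine the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:small} with
the lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:large}.
\end{proof}

\section{Limitations and open problems}

\subsection*{Number of rewards and precision}

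We minimize the dimension of the reward space, which still contains infinitely
many rewards. Corollary~\ref{cor:finite} shows that finitely many of them
achieve any prescribed accuracy, but it gives no rate. The weights in
\eqref{eq:features} also grow exponentially. When $u=0$,
Proposition~\ref{prop:five} removes them at the cost of a fifth feature.

\subsection*{Prescribed features}

Our features are designed for the purpose. We do not describe the equivalence
classes of an arbitrary given space, such as the space of state rewards.

\subsection*{The remaining cases}

For $n\ge5$ and $u\le2$, the least dimension is three or four. Outside the cases
of Corollary~\ref{cor:exact} we have not decided which. These include
$\gamma=\frac12$ and MDPs with three or more actions at every state. The value
of $n_0(\gamma)$ produced by our proof is very large.

\section{Conclusion}

When every state offers a choice, the optimal actions for four well-chosen
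features and their linear combinations carry as much information about the
dynamics as the optimal actions for all state--action rewards. A model that
selects an optimal policy for each of these combinations has the correct
advantages for every reward and every policy. Additional states raise the
required dimension beyond four only if they have a single action. Four is the
least constant that works for all discount factors, although three features are
enough for two-action MDPs with $\gamma<\frac12$.

\appendix
\section{Supplementary results}

\subsection{Finitely many rewards and approximate optimality}

A policy $\pi$ is \emph{$\eta$-optimal} if $\|V^*-V^\pi\|_\infty\le\eta$.

\begin{corollary}
\label{cor:finite}
For every $\zeta>0$ there are a finite set $R\subseteq F_0$ and $\eta>0$, both
independent of the kernels, with the following property. If, for each reward in
$R$, some policy is $\eta$-optimal under both $P$ and $Q$, then
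\[
\|A^\pi_{P,r}-A^\pi_{Q,r}\|_\infty\le\zeta\|r\|_\infty
\qquad\text{for all }\pi\text{ and all }r\in\R^N.
\]
\end{corollary}

\begin{proof}
Let $\Delta(P,Q)$ be the maximum of the left side over all $\pi$ and
$\|r\|_\infty\le1$. It is continuous, so the set of pairs with
$\Delta\ge\zeta$ is compact. For $r\in F_0$, the function
\[
G_r(P,Q)=\min_\pi\max\bigl\{\|V^*_{P,r}-V^\pi_{P,r}\|_\infty,\
\|V^*_{Q,r}-V^\pi_{Q,r}\|_\infty\bigr\}
\]
is also continuous. By Theorem~\ref{thm:main}, the open sets $\{G_r>1/j\}$,
with $r\in F_0$ and $j\ge1$, cover $\{\Delta\ge\zeta\}$. Take a finite
subcover. Let $R$ consist of its rewards, and let $\eta$ be its least threshold
$1/j$.
\end{proof}

\subsection{Features independent of the discount factor}

\begin{proposition}
\label{prop:five}
Suppose $u=0$. For every $\gamma\in(0,1)$, the equivalences in
Theorem~\ref{thm:main} remain true when $F_0$ is replaced by the space of
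normalized rewards $r_l=p(l)$ with $\deg p\le4$.
\end{proposition}

\begin{proof}
Suppose $P$ and $Q$ share optimal policies on this space. For distinct
$i,j\in\cI$, take
\[
p(t)=-(2N+3\Gamma)(t-i)^2(t-j)^2+\alpha\frac{t-j}{i-j}
+\frac1{4\Gamma}\,\frac{t-i}{j-i},
\qquad -1\le\alpha\le1.
\]
Then $r_i=\alpha$, $r_j=1/(4\Gamma)$, and $r_l<-2\Gamma$ for all other $l$. By
\eqref{eq:bound}, conditions (a)--(c) of Lemma~\ref{lem:step} hold with
$J=\{j\}$. If $j$ is the least index at its state, then $(j,j)$ is matched, and
so $(i,j)$ is matched for every $i$. Whether $(i,j)$ is matched depends on $j$
only through $s_j$. Hence all pairs are matched, and Lemma~\ref{lem:scale}
applies.
\end{proof}

\end{document}
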